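\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CNOT}{\mathrm{CNOT}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\sR}{\mathsf{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Universal Variational Quantum Circuits with Constant Depth Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The wiring of a variational quantum circuit is fixed before its target is known. Here, we prove that for targets of at least logarithmic depth this costs only a constant factor in depth. For every $\kappa>0$, we construct one fixed pattern of one- and two-qubit gates, of depth $O(D+\log n)$ and size $O(Gn^{\kappa}+n\log n)$, that exactly represents every $n$-qubit circuit with $G$ arbitrary two-qubit gates and depth $D$. The pattern uses ancillas and returns them to zero. Its core is a depth-universal circuit over $\{H,T,\CNOT\}$, which settles a question raised in 2008 by Bera, Fenner, Green and Homer, who expected unbounded fanout gates to be necessary. We also obtain a single degree-three graph on $O(n^{1+\kappa})$ qubits that runs all such circuits with constant slowdown, and a compilation of arbitrary gates into $\{H,T,\CNOT\}$ with constant depth overhead. Finally, we show that superlinear width cannot be avoided: on $O(n)$ qubits, the overhead at polylogarithmic depth is $\Omega(\log n/\log\log n)$.
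\end{abstract}
\maketitle

\section{Introduction}

Much of quantum machine learning \cite{Biamonte} relies on variational circuits \cite{Cerezo}, in which the positions of the gates are chosen in advance and only rotation angles are trained. A quantum processor with fixed couplers is in the same situation. In both cases a single wiring has to serve many target circuits, and one would like to know how much is lost by not knowing the wiring of the target. The loss in depth matters most, since depth is running time.

Cai, Ye and Deng \cite{CYD} gave a fixed pattern that exactly represents all $n$-qubit circuits with $n^c$ gates, and used it to prove that these circuits are PAC (probably approximately correct) learnable. The size and the depth of their pattern are both of order $n^{c+1}$, and they asked for structures that are shallower and have fewer parameters. For size alone, a logarithmic overhead is achieved by Valiant's universal graphs \cite{Valiant,BFGH}. Depth is harder. Classically, Cook and Hoover \cite{CH} built universal circuits with constant depth overhead, and Meyer auf der Heide \cite{MadH} built universal bounded-degree networks with constant slowdown. Both constructions duplicate intermediate values, which is impossible for quantum data. Bera, Fenner, Green and Homer \cite{BFGH} obtained a quantum analogue by allowing fanout gates on unboundedly many qubits. With two-qubit gates they lost a factor $\log n$. They asked whether this loss can be avoided for circuits of depth $\Omega(\log n)$, and stated their belief that fanout is necessary. A logarithmic factor is also the best that swap routing can achieve on hardware of bounded degree \cite{Brierley,Herbert,YZ}.

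In this paper, we remove this factor. We prove four theorems: 1) there is a universal circuit over $\{H,T,\CNOT\}$ of depth $O(D+\log n)$ for all depth-$D$ circuits over these gates; 2) the continuous gates of any circuit can be confined to six layers of single-qubit rotations, exactly and within depth $O(D+\log n)$; 3) one variational circuit of this depth, and of almost linear size, exactly represents all circuits of a given size and depth; 4) no variational circuit on $O(n)$ qubits can do the same at depths such as $\log^2 n$. Thus, once $n^{1+\kappa}$ qubits are available, the freedom to choose the wiring after seeing the target is worth only a constant factor in depth.

\section{Results}

\subsection{Notations and the circuit model}

A circuit is a sequence of layers, each made of one- and two-qubit unitary gates on disjoint qubits. Any two qubits may interact. There are no measurements, no unbounded gates and no free classical processing. For $n\ge2$ and $1\le D\le G\le nD$, the concept class $\cC(n,G,D)$ consists of the $n$-qubit circuits with at most $G$ gates and depth at most $D$. Gates on any constant number of qubits reduce to this case at constant cost \cite{NC}. Logarithms are binary. We fix an arbitrary constant $\kappa>0$, on which the constants in $O(\cdot)$ may depend.

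We write $R_z(\theta)=e^{-i\theta Z/2}$, $T=\mathrm{diag}(1,e^{i\pi/4})$ and $S=T^2$. A circuit over $\{H,T,\CNOT\}$ is called \emph{discrete}. The Pauli gates, $T^\dagger$, $S^\dagger$, $\CZ$, controlled-$H$, swap, controlled-swap and Toffoli all have exact discrete circuits of constant size. To \emph{copy} a qubit means to apply a $\CNOT$ from it to a fresh $\ket0$. A tree of such gates makes $K$ copies in depth $O(\log K)$.

A circuit $V$ \emph{implements $C$ with garbage} if
\begin{equation}
V\ket{\psi}\ket{0\cdots0}=(C\ket{\psi})\ket{\gamma}\quad\text{for all }\ket\psi,
\end{equation}
where $\ket\gamma$ does not depend on $\ket\psi$. It \emph{implements} $C$ if $\ket\gamma$ equals $\ket{0\cdots0}$ up to a phase. An implementation has error $\eta$ if the equality holds up to Euclidean distance $\eta$ for all unit vectors $\ket\psi$.

\begin{definition}
A variational circuit $F(\bth)$ is a fixed arrangement of discrete gates and rotations $R_z(\theta_1),\dots,R_z(\theta_P)$, each with its own parameter. It represents $C$ if $F(\bth)$ implements $C$ for some $\bth$.
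\end{definition}

This is the notion of Ref.~\cite{CYD}, except that ancillas are allowed. We look for a variational circuit that meets two requirements:
\begin{itemize}
\item \textbf{R1}: It represents every member of $\cC(n,G,D)$.
\item \textbf{R2}: Its depth is $O(D+\log n)$, and its size is close to $G+n$.
\end{itemize}
The term $\log n$ is needed even for $G=1$, because every input must be able to influence every output \cite{BFGH}.

Our constructions use \emph{routers}, which are fixed networks of swap switches that realize any permutation of $M$ wires in depth $O(\log M)$ and size $O(M\log M)$ (Lemma~\ref{benes} in Appendix A). In a discrete circuit, a switch is a controlled-swap with its own \emph{encoding bit}. In a variational circuit, an encoding bit is an ancilla that is set, and later reset, by $HR_z(\theta)H$ with $\theta\in\{0,\pi\}$.

\subsection{A depth-universal discrete circuit}

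We begin with discrete targets, which is the setting of Ref.~\cite{BFGH}.

\begin{theorem}\label{discrete}
For all $n$ and $D$ there is a discrete circuit $U$ of depth $O(D+\log n)$, with $O(n^{1+\kappa}D)$ gates and qubits, that has the following property. For every discrete $n$-qubit circuit $C$ of depth at most $D$, there is a bit string $x_C$ with
\[
U\ket\psi\ket{x_C}=(C\ket\psi)\ket{x_C}\quad\text{for all }\ket\psi .
\]
Both $U$ and $x_C$ can be computed in time polynomial in $n$ and $D$.
\end{theorem}

\begin{proof}
We start with the idea. A router takes logarithmic depth, so we can afford only a constant number of routers for each block of $d=\Theta(\log n)$ layers. We teleport all the gates of a block, which moves its wiring into an entangled state prepared in one step. The wiring then reappears in the measurements, because each $T$ gate needs a correction that depends on many earlier outcomes. We redesign the corrections so that \emph{each measurement basis depends on a single earlier outcome}. The dependencies now form a forest, and all the forests that can arise fit into one fixed forest. The price is a complicated Pauli correction at the end of the block. We show that it still has formulas of depth $O(d)$.

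These steps are carried out in Propositions \ref{evaluate}--\ref{execute} of Appendix A. Together with Proposition~\ref{clean}, which removes garbage and phases, they give a fixed discrete circuit of depth $O(d+\log n)$, with $n2^{O(d)}\log n$ gates and qubits, that implements any discrete circuit of depth $d$ when its encoding bits are set appropriately. The encoding bits serve only as controls.

Take $d=\lceil\kappa'\log n\rceil$, with the constant $\kappa'>0$ so small that $2^{O(d)}\log n=O(n^\kappa)$. Cut $C$ into $\lceil D/d\rceil$ blocks and use one copy of the fixed circuit for each block. The depth is $O(\lceil D/d\rceil\log n)=O(D+\log n)$, and the size is $O(n^{1+\kappa}D)$. The string $x_C$ consists of the encoding bits and of zeros for the ancillas. All the constructions in Appendix A take time polynomial in their size.
\end{proof}

\subsection{Confining the continuous gates}

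Theorem~\ref{discrete} does not yet cover arbitrary gates. Approximating them one at a time would give up exactness, and at inverse-polynomial error it would multiply the depth by $\Theta(\log\log n)$ even with the best possible synthesis \cite{Vasconcelos}. The next theorem avoids both losses.

\begin{theorem}\label{six}
Let $C$ be any $n$-qubit circuit of depth $D$, and put $L=D+\log n$. Then $C$ is implemented exactly by a circuit of depth $O(L)$ on $O(nL^2)$ qubits that is discrete except for six layers of $R_z$ rotations. For $0<\eta\le1/4$, it is implemented with error $\eta$ by a discrete circuit of depth $O(L+\log\log(1/\eta))$ and size polynomial in $n$, $D$ and $\log(1/\eta)$.
\end{theorem}

\begin{proof}
The idea is to store all angles in ancillas at the start. A stored rotation can be applied by repeated attempts, each of which succeeds with probability $1/2$. Waiting for a whole layer to succeed would take about $\log n$ attempts. Instead, each gate starts as soon as its own predecessors have finished, so that delays average out along every path of the circuit.

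Let $\tilde C$ be the controlled version of $C$ from Proposition~\ref{clean}. Proposition~\ref{async} in Appendix B gives a circuit $V$ of depth $O(L)$ on $O(nL^2)$ qubits, with one layer of rotations, such that
\[
\Pi V\ket\psi\ket{0\cdots0}=\tfrac12(\tilde C\ket\psi)\ket\gamma .
\]
Here $\Pi$ projects one flag qubit onto $\ket1$, and $\ket\gamma$ is a fixed unit vector. Let $\Pi_0$ project the ancillas of $V$ onto $\ket{0\cdots0}$. Then $\Pi_0V^\dagger\Pi V\Pi_0=\Pi_0/4$, and one step of oblivious amplitude amplification \cite{OAA} is exact:
\[
V(2\Pi_0-I)V^\dagger(I-2\Pi)V\Pi_0=V\Pi_0-(I-2\Pi)V\Pi_0=2\Pi V\Pi_0 .
\]
Up to a sign, the reflection $2\Pi_0-I$ is implemented by a tree of Toffoli gates of depth $O(\log(nL^2))=O(L)$ on fresh ancillas. We have thus implemented $\tilde C$ with garbage, using three layers of rotations. Proposition~\ref{clean} uses this circuit twice and implements $C$.

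For the second claim, replace each of the $O(nL^2)$ rotations by the circuit of Lemma~\ref{synth}, with error of order $\eta/(nL^2)$. The errors add, and only six layers become deeper.
\end{proof}

In particular, for every $k\ge1$ the nonuniform bounded-error class $\mathsf{QNC}^k$ is the same with arbitrary two-qubit gates as with $\{H,T,\CNOT\}$.

\subsection{A family of depth-preserving variational circuits}

We assemble the variational circuit from one repeated block. Put $\ell=\lceil\log n\rceil$ and let $2\le w\le n$. By Theorem~\ref{six}, any circuit of depth $\ell$ on $w$ qubits is implemented by seven discrete circuits of depth $O(\ell)$ on $O(w\ell^2)$ qubits, separated by six layers of rotations. Replace each discrete circuit by the universal circuit of Theorem~\ref{discrete}, with $\kappa/4$ in place of $\kappa$. In the six layers, put a rotation on each of the $O(w\ell^2)$ qubits. The result is a variational circuit $B_w$ of depth $O(\ell)$, with $O(wn^{\kappa/2})$ gates and qubits, that represents all circuits of depth $\ell$ on $w$ qubits.

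Now set
\[
g=\lceil G/D\rceil,\qquad m=\lceil 2D/\ell\rceil,\qquad w=\min(n,2g\ell),\qquad w_j=\min(n,2^jw),
\]
and define
\begin{equation}\label{ansatz}
F=\sR_m\,B_w\,\sR_{m-1}\cdots B_w\,\sR_1\,B_w\,\sR_0 .
\end{equation}
Each $B_w$ acts on the first $w$ data wires and has its own parameters. The routers $\sR_0$ and $\sR_m$ act on all $n$ data wires. For $0<i<m$, the router $\sR_i$ acts on the first $w_{j+1}$ data wires, where $2^j$ is the largest power of two dividing $i$. Ancillas are reused. The following is our main theorem.

\begin{theorem}\label{main}
The variational circuit $F$ represents every circuit in $\cC(n,G,D)$. It has depth $O(D+\log n)$ and $O(Gn^\kappa+n\log n)$ gates, and it acts on $O(n+n^\kappa G/D)$ qubits.
\end{theorem}

\begin{proof}
The routers keep the qubits that will be needed soon near the front, as in the oblivious simulation of Pippenger and Fischer \cite{PF}. Large routers are therefore rarely needed.

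Given $C\in\cC(n,G,D)$, split its layers so that each has at most $g$ gates. This gives at most $D+G/g\le2D$ layers. Group them into segments $0,\dots,m-1$ of at most $\ell$ layers each. A segment touches at most $w$ qubits. For $i<m$, let $\sR_i$ sort the qubits on its wires by the first segment of index at least $i$ that touches them, with qubits that are no longer needed placed last.

We claim that whenever $2^k$ divides $i$, the qubits touched by segments $i,\dots,i+2^k-1$ lie on the first $w_k$ wires after $\sR_i$. There are at most $w_k$ of them, so it suffices that they lie on wires on which $\sR_i$ acts. This is clear for $i=0$. For $i>0$, let $2^j\ge2^k$ be the largest power of two dividing $i$. Then $2^{j+1}$ divides $i'=i-2^j$. By induction, the qubits in question lie on the first $w_{j+1}$ wires after $\sR_{i'}$. The routers strictly between $\sR_{i'}$ and $\sR_i$ act within the first $w_j$ wires, so the claim follows.

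The case $k=0$ shows that the block after $\sR_i$ can implement segment $i$. The last router restores the original order. Hence $F$ represents $C$.

The depth is $O(m\ell)=O(D+\log n)$. For each $j<\ell$, at most $m/2^j$ of the inner routers belong to the power $2^j$, and each of them has $O(2^jw\ell)$ gates. At most $m/n$ inner routers remain, each with $O(n\ell)$ gates. The total size is therefore $O(mw(n^{\kappa/2}+\ell^2)+n\ell)$, and $mw\le4gD+2g\ell=O(G\ell)$. The number of qubits is $O(n+wn^{\kappa/2})$.
\end{proof}

The same block gives a statement about hardware.

\begin{corollary}
For every $n$ there is a graph of maximum degree three on $O(n^{1+\kappa})$ qubits such that every $n$-qubit circuit, of any depth $D$, is implemented in depth $O(D+\log n)$ with all two-qubit gates on edges of the graph.
\end{corollary}

\begin{proof}
Let $\Lambda=O(\log n)$ be the depth of $B_n$. Take a vertex $(q,t)$ for each qubit $q$ of $B_n$ and each $t\in\mathbb Z_\Lambda$. Join $(q,t)$ to $(q,t+1)$, and also to $(q',t)$ if layer $t$ has a gate on $q$ and $q'$. Alternately apply layer $t$ and swap level $t$ with level $t+1$. One lap has depth $2\Lambda$ and implements any $\ell$ layers of the target.
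\end{proof}

\subsection{Necessity of the ancillas}

On $O(n)$ qubits, one router per layer gives depth $O(D\log n)$. We now show that this is nearly the best possible at polylogarithmic depth. Counting encodings does not prove it, because the parameters are real numbers.

\begin{theorem}\label{lower}
Let $n$ be large and $D\le\sqrt n$. A variational circuit that represents all $n$-qubit $\CNOT$ circuits of depth $D$ has
\[
P=\Omega\!\left(\frac{nD\log n}{\log(D\log n)}\right)
\]
parameters. In particular, if it acts on $O(n)$ qubits and $D=(\log n)^{O(1)}$, its depth is $\Omega(D\log n/\log\log n)$.
\end{theorem}

\begin{proof}
We exhibit many circuits that can be told apart in a few runs, and then bound a dimension as in Ref.~\cite{FGGS}.

Put $q=\lfloor n/(2D)\rfloor$. Form $D$ groups of control qubits and $D$ groups of target qubits, each of size $q$. For each control group $i$ and target group $j$, choose a perfect matching between them, and apply $\CNOT$s along it in layer $j-i \bmod D$. This gives $(q!)^{D^2}$ circuits of depth $D$.

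Let $k=D\lceil\log q\rceil$. Give each control qubit a $k$-bit label made of $D$ fields. For a qubit of group $i$, field $i$ holds its index within the group, and the other fields are zero. Run $k$ copies of the circuit, where the $h$-th copy has the $h$-th bits of the labels on its controls and zeros elsewhere. Across the copies, each target ends up holding the list of its $D$ partners. So the $(q!)^{D^2}$ circuits send this one input to mutually orthogonal states.

Up to a phase, the image of this input under $F(\bth)^{\otimes k}$ is a polynomial in $e^{i\theta_1},\dots,e^{i\theta_P}$ with fixed vector coefficients and degree at most $k$ in each variable. All these images lie in one space of dimension at most $(k+1)^P$. Therefore $P\log(k+1)\ge D^2\log(q!)=\Omega(nD\log n)$. The last claim follows because $P$ is at most the width times the depth.
\end{proof}

\subsection{PAC learnability and comparison with earlier works}

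Let $\cF$ be the set of channels obtained by running $F(\bth)$ of Eq.~(\ref{ansatz}) and discarding the ancillas, with $\bth$ unrestricted. As in Ref.~\cite{CYD}, a sample is a pair of input and output states, the loss is the trace distance, and the learner minimizes the empirical risk.

\begin{corollary}
Let $G=n^c$ for a constant $c\ge1$. For any target in $\cC(n,G,D)$ and any input distribution, an empirical risk minimizer over $\cF$ has risk at most $\epsilon$ with probability at least $1-\delta$, given $O(\epsilon^{-2}(n^{c+\kappa}\ln\frac n\epsilon+\ln\frac1\delta))$ samples. Every hypothesis runs in depth $O(D+\log n)$.
\end{corollary}

\begin{proof}
We use the discretization of Ref.~\cite{CYD}. We have $\|F(\bth)-F(\bth')\|\le\|\bth-\bth'\|_1$, and discarding qubits does not increase the trace distance. Rounding the $P=O(n^{c+\kappa})$ parameters to multiples of $\epsilon/(6P)$ thus changes any loss by at most $\epsilon/6$. By Hoeffding's inequality and a union bound over the $\lceil12\pi P/\epsilon\rceil^P$ grid points, with probability $1-\delta$ the risk and the empirical risk differ by at most $\epsilon/6$ on the grid. They then differ by at most $\epsilon/2$ on $\cF$. By Theorem~\ref{main}, the minimal empirical risk is zero.
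\end{proof}

Sample bounds of order $\tilde O(G)$ are already known when the learner also searches over wirings \cite{Caro,Zhao}. The corollary shows that a single wiring comes within a factor $n^\kappa$ of these bounds while keeping the depth of the target.

Three lines of work are closest to ours. First, the idea of correcting a $T$ gate by a teleportation gadget that follows a program for the Pauli frame is due to Speelman \cite{Speelman}. Girish, May, Parham and Yuen \cite{GMPY} gave a multiparty version that tracks light cones. Building on these, Folkertsma and Speelman \cite{FS} recently compressed discrete circuits of depth $d$ to constant depth with fanout gates and width $\mathrm{poly}(n)2^{O(d^2)}$. Applying their theorem to blocks of $\sqrt{\log n}$ layers, and then using the universal circuits of Ref.~\cite{BFGH}, gives depth overhead $O(\sqrt{\log n})$ at polynomial width. This is the best bound we can derive from the literature. The protocols of Ref.~\cite{Speelman} do not charge for computing the final correction, which there amounts to following a path through a graph of exponential size. The new ingredient in Theorem~\ref{discrete} is a linear-algebraic gadget under which the size of the programs grows geometrically, but the depth needed to evaluate them grows only additively.

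Second, Vasconcelos \cite{Vasconcelos} compiled arbitrary gates to inverse-polynomial error with a multiplicative depth overhead $O(\log\log n)$, and made this overhead additive when fanout gates are allowed. Zhang \textit{et al}.~\cite{Zhang} averaged the cost of repeated attempts to obtain constant overhead in the gate count of adaptive circuits. Theorem~\ref{six} gives constant overhead in depth, for $D\ge\log n$, with neither fanout nor measurements.

Third, the lower bounds of Refs.~\cite{Herbert,YZ} concern compilers that only insert swaps, so they do not apply to our construction. Rosenbaum \cite{Rosenbaum} obtained constant overhead on a grid with the help of a classical controller that processes all measurement outcomes at no cost. Here all such processing is counted in the depth.

\section{Discussion}

The results are asymptotic and concern noiseless gates. The depth overhead in Theorem~\ref{discrete} is $O(1/\kappa)$, with a large constant that we have not optimized. The degree-three graph is not geometrically local. We have not addressed the cost of training, which is NP-hard for general variational circuits \cite{BK}.

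When the target is known, its gate angles determine the parameters of $F$ by an efficient procedure, with one exception. One angle in each block depends on the exact success probability in Proposition~\ref{async}, and we do not claim to compute it efficiently. If an inverse-polynomial error per block is acceptable, a constant factor more rounds bring this probability close enough to one, and the angle may be set to $\pi/3$.

The main remaining question is the width needed for constant overhead. At polylogarithmic depth $D\ge\log n$, Theorems \ref{main} and \ref{lower} place it between $n\log n/\log\log n$ and $n^{1+\kappa}$. It would also be interesting to find a fault-tolerant version of the construction.

In summary, one fixed pattern of two-qubit gates, of almost linear size, exactly represents all quantum circuits of depth $D$ and a given size in depth $O(D+\log n)$. The classical theorem of Cook and Hoover therefore has a quantum counterpart, in spite of the no-cloning theorem and for continuous gate sets.

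\newpage
\appendix

\section{Depth universality for discrete circuits}

In the appendices, lemmas are quoted from the literature and propositions are proved.

\begin{lemma}[\cite{Benes}]\label{benes}
For $M\ge2$ a power of two, there is a fixed network of $2\log M-1$ layers of disjoint two-wire switches that realizes every permutation of $M$ wires. The switch settings can be found in polynomial time.
\end{lemma}

For other $M$ we pad with ancillas that the permutation leaves in place. We first show that garbage can be removed. A similar erasure is used in Ref.~\cite{FS}.

Given a circuit $C$ of depth $d$ on $w$ qubits, attach a control qubit to each qubit, and control each gate by the control attached to one of its qubits. The result $\tilde C$ can be written as a circuit of depth $O(d)$ on at most $3w$ qubits. In general it can be written with $H$, $\CNOT$ and $R_z$ gates, up to a global phase \cite{NC}. If $C$ is discrete, so is $\tilde C$, since a controlled-$T$ consists of a Toffoli gate into an ancilla, a $T$ gate on the ancilla, and another Toffoli gate.

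\begin{proposition}\label{clean}
Suppose that $V$ implements $\tilde C$ with garbage, and let $X_{\rm c}$ flip all the controls. Then $V^\dagger X_{\rm c}VX_{\rm c}$ implements $C$, with no phase.
\end{proposition}

\begin{proof}
Let $\ket{\mathbf 0}$ and $\ket{\mathbf 1}$ denote all-zero and all-one registers. The operator $VX_{\rm c}$ takes $\ket\psi\ket{\mathbf 0}_{\rm c}\ket{\mathbf 0}$ to $(C\ket\psi)\ket{\mathbf 1}_{\rm c}\ket\gamma$. The next flip gives $(C\ket\psi)\ket{\mathbf 0}_{\rm c}\ket\gamma$. Since $\tilde C$ does nothing when its controls are zero, this is the image of $(C\ket\psi)\ket{\mathbf 0}_{\rm c}\ket{\mathbf 0}$ under $V$.
\end{proof}

We will describe Pauli corrections by branching programs over $\mathbb F_2$. A \emph{branching program} is a directed acyclic graph, with parallel edges allowed, in which each edge $e$ has a label $x_e$ that is a variable or the constant $1$. It has a source $\sigma$ with no incoming edges, and a sink $\tau\ne\sigma$. Let $[p\to q]$ be the sum, over all directed paths from $p$ to $q$, of the product of the labels, so that $[p\to p]=1$. The \emph{value} of the program is $[\sigma\to\tau]$.

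The quantity that we need to control is a variant of tree-depth \cite{NO}. The empty set of vertices has \emph{height} $0$. A set has height at most $h$ if it is obtained by adding one vertex to a set of height at most $h-1$, or if it is the disjoint union of two sets of height at most $h-1$ with no edges between them. The height of a program is that of its vertex set. A program of height $h$ has at most $2^h$ vertices.

Consider two disjoint programs of height at most $h$. Joining a new source to both sources, and both sinks to a new sink, by edges labelled $1$ gives a program for the sum of their values. It has height at most $h+3$. Joining the first sink to the second source through one new vertex gives a program for the product, of height at most $h+2$.

\begin{proposition}\label{evaluate}
The value of a branching program of height $h$ with at most $E\ge1$ edges has a formula of depth at most $3h+\lceil\log E\rceil+1$, built from binary sums and products of its variables and the constants $0$ and $1$.
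\end{proposition}

\begin{proof}
Let $\omega(p,q)$ be the sum of the labels of the edges from $p$ to $q$. It has a formula of depth $\lceil\log E\rceil$. For a vertex set $A$, let $\Sigma_A(p,q)$ be the sum over those paths from $p$ to $q$ whose set of interior vertices is nonempty and contained in $A$. Then $\Sigma_\emptyset=0$. If $A$ is the disjoint union of $A_1$ and $A_2$ with no edges between them, then $\Sigma_A=\Sigma_{A_1}+\Sigma_{A_2}$. If $A=A'\cup\{r\}$ with $r\notin A'$, then a path visits $r$ at most once, so
\[
\Sigma_A(p,q)=\Sigma_{A'}(p,q)+\big(\omega(p,r)+\Sigma_{A'}(p,r)\big)\big(\omega(r,q)+\Sigma_{A'}(r,q)\big).
\]
By induction, if $A$ has height at most $j$, every $\Sigma_A(p,q)$ has a formula of depth at most $\lceil\log E\rceil+3j$. The value is $\omega(\sigma,\tau)+\Sigma_A(\sigma,\tau)$, with $A$ the whole vertex set.
\end{proof}

We next turn a circuit into a measurement pattern \cite{RBB}. The measurements are only a device for the analysis, and Proposition~\ref{execute} will perform them coherently.

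For a bit $x$, let $M_x$ be the following measurement of a pair of qubits: if $x=1$, apply $H\otimes H$ and swap the two qubits; then, in either case, read both in the computational basis. It realizes a delayed-choice $\CZ$ gate \cite{GF}. Take two qubits with basis values $y$ and $\lambda$, and a fresh pair $z,z'$ in $\ket+\ket+$. Apply $\CZ$ along the path $y,z,z',\lambda$, and measure the pair by $M_x$ with outcomes $\alpha,\beta$. The amplitude is multiplied by
\begin{equation}\label{pair}
\tfrac12(-1)^{xy\lambda+\alpha y+\beta\lambda+\alpha\beta}.
\end{equation}
For $x=0$ this is immediate. For $x=1$ the factor is
\[
\tfrac14\sum_{z,z'}(-1)^{yz+zz'+z'\lambda+\beta z+\alpha z'}=\tfrac12(-1)^{(y+\beta)(\lambda+\alpha)},
\]
which agrees with Eq.~(\ref{pair}).

\begin{proposition}\label{pattern}
For every discrete circuit $C$ of depth $d$ on $w$ qubits, there is a measurement pattern on $w2^{O(d)}$ qubits, with $w$ inputs and $w$ outputs, of the following form.
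\begin{enumerate}
\item All qubits except the inputs start in $\ket+$. Gates $\CZ$, $T$ and $S^\dagger$ are applied, at most $2^{O(d)}$ on each qubit.
\item In round $0$, some qubits are measured in the $X$ basis. In rounds $1,\dots,3d$, the remaining qubits other than the outputs are measured in pairs by $M_x$, where each control $x$ is a single outcome bit of an earlier round. An outcome of round $s$ controls at most $4^{t-s}$ pairs in round $t$.
\item For each string of outcomes, the map from inputs to outputs is a scalar multiple of $(\bigotimes_iX^{a_i}Z^{b_i})C$. The bits $a_i,b_i$ are given by formulas of depth $O(d)$ in the outcomes. Each outcome occurs at most $2^{O(d)}$ times in all these formulas together.
\end{enumerate}
\end{proposition}

\begin{proof}
Rewrite $C$ as $3d$ layers of $H$, $\CZ$ and $T$ gates. We build the pattern layer by layer, and keep the following invariant after layer $t$.

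\emph{For each string of outcomes, the map so far is proportional to the first $t$ layers followed by $\bigotimes_iX^{a_i}Z^{b_i}$. The $2w$ bits $a_i,b_i$ are the values of branching programs of height at most $7t+2$. An outcome introduced in layer $s$ labels at most $4^{t-s}$ edges in all these programs together.}

For $t=0$, each program has two vertices and no edges. We now treat the gates of layer $t$, writing $h$ for the previous bound on the height.

Case I: a $\CZ$ gate. Apply it. The corrections $(a_1,b_1),(a_2,b_2)$ become $(a_1,b_1+a_2),(a_2,b_2+a_1)$. Each old program is used at most twice, and the height is at most $h+3$.

Case II: an $H$ gate. Apply $\CZ$ between the qubit and a fresh $\ket+$, and measure the old qubit in the $X$ basis with outcome $\mu$. This moves the state to the fresh qubit and applies $X^\mu H$. So $(a,b)$ becomes $(b+\mu,a)$. The old programs and $\mu$ are each used once, and the height is at most $h+3$.

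Case III: a $T$ gate. Apply it. Since $S^{-a}TX^aZ^b\propto X^aZ^bT$, it remains to apply $S^{-a}$, up to a $Z$ correction. Let $\Gamma$ be the program for $a$, and identify the data qubit with a variable $y_\sigma$ at its source. Perform the following steps.
\begin{itemize}
\item For each vertex $p\ne\sigma$, take two fresh qubits $y_p,\lambda_p$ in $\ket+$ and apply $\CZ$ to them.
\item For each edge $e$ from $q$ to $p$, connect $y_q$ with $\lambda_p$. Use a $\CZ$ if the label is the constant $1$. Otherwise use a fresh pair, measured by $M_{x_e}$ as in Eq.~(\ref{pair}).
\item Apply $S^\dagger$ to $y_\tau$, and measure all $y_p,\lambda_p$ with $p\ne\sigma$ in the $X$ basis.
\end{itemize}
Apart from an overall sign, each new outcome enters the amplitude as the coefficient of exactly one $y_p$ or one $\lambda_p$ in the exponent of $-1$. Let $\alpha_p$ and $\beta_p$ be the sums of the outcomes that multiply $y_p$ and $\lambda_p$, respectively. Up to a factor independent of $y_\sigma$, the amplitude is multiplied by
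\[
\sum_{(y_p,\lambda_p)_{p\ne\sigma}}(-i)^{y_\tau}\,(-1)^{\sum_p\alpha_py_p}\prod_{p\ne\sigma}(-1)^{\lambda_p\left(y_p+\beta_p+\sum_{e:q\to p}x_ey_q\right)} .
\]
The sum over $\lambda_p$ forces $y_p=\beta_p+\sum_{e:q\to p}x_ey_q$. Since $\Gamma$ is acyclic, these equations have the unique solution
\[
y_p=[\sigma\to p]\,y_\sigma+\sum_{q\ne\sigma}\beta_q\,[q\to p].
\]
Define, over $\mathbb F_2$,
\[
u=\sum_{q\ne\sigma}\beta_q\,[q\to\tau],\qquad v=\sum_p[\sigma\to p]\,\alpha_p .
\]
Then $y_\tau=ay_\sigma\oplus u$, which as an integer equals $ay_\sigma+u-2auy_\sigma$. The factor is therefore proportional to $(-i)^{ay_\sigma}(-1)^{(au+v)y_\sigma}$. The gadget has applied $S^{-a}Z^{au+v}$, and the correction becomes
\begin{equation}\label{update}
(a,\;b+v+au).
\end{equation}

A program for $u$ is obtained from $\Gamma$ by adding \emph{one} vertex, a new source, with an edge to $q$ labelled by each outcome in $\beta_q$. A program for $v$ is obtained from $\Gamma$ by adding a new sink, with an edge from $p$ labelled by each outcome in $\alpha_p$. Both have height at most $h+1$. Hence $au$ has height at most $h+3$, the sum $b+v$ has height at most $h+4$, and their sum has height at most $h+7$. The two programs in Eq.~(\ref{update}) contain four copies of $\Gamma$, one copy of the program for $b$, and one edge for each new outcome. This proves the invariant.

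Next we count. If $\Gamma$ has $N$ vertices and $E$ edges, Case III uses $O(N+E)$ qubits and gates, and introduces at most $2N+2E$ outcomes. The largest number $E_t$ of edges in a program thus satisfies $E_t\le6E_{t-1}+2^{7t}+10$, so $E_t=2^{O(t)}$. Every gadget has size $2^{O(d)}$, and a qubit takes part in at most one gadget per layer. This gives the bounds on the numbers of qubits and gates.

All gates outside the measurements are diagonal, and none acts on a qubit after it has been measured. They can therefore all be applied first. Perform the $X$ measurements in round $0$, and the pair measurements of layer $t$ in round $t$. This reordering does not change the map associated with any string of outcomes. An outcome introduced in layer $s$ is obtained in round $0$ or round $s$. It controls no pair in rounds $t\le s$, and by the invariant it controls at most $4^{t-1-s}$ pairs in round $t>s$. This proves (i) and (ii).

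Finally, Proposition~\ref{evaluate} turns the last programs into formulas of depth $O(d)$, each with $2^{O(d)}$ leaves. An outcome occurs in at most $4^{3d}$ of them, which proves (iii).
\end{proof}

\begin{proposition}\label{execute}
For $w\ge2$ and $d\ge1$ there is a discrete circuit of depth $O(d+\log w)$, with $w2^{O(d)}\log w$ gates and qubits, that implements with garbage any discrete $w$-qubit circuit of depth $d$ when its encoding bits are set appropriately.
\end{proposition}

\begin{proof}
Choose $K=2^{O(d)}$ so that every pattern of Proposition~\ref{pattern} has at most $wK$ qubits, at most $K$ gates on each qubit, and at most $K$ occurrences of each outcome in its formulas. The circuit has three stages. Only the settings of its routers depend on the target $C$. A \emph{slot} is a fixed position, of one or two wires, at which an operation is always applied. The routers fill unneeded slots with ancillas in $\ket0$, and send unneeded qubits to idle wires.

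\emph{Stage 1: the diagonal gates.} Prepare $wK$ qubits in $\ket+$. Make $K$ copies of each of them and of each input. Provide $wK^2$ slots for each of $\CZ$, $T$ and $S^\dagger$. A router gives every gate of the pattern its own slot and its own copies of its qubits, as in Ref.~\cite{MN}. Apply all slots at once, and then undo the router and the copying. The gates are diagonal and fix the all-zero state, so this performs part (i) exactly.

\emph{Stage 2: the measurements.} Consider the following fixed forest. In round $0$, apply $H$ to each of $wK$ single-qubit slots, and call this set of qubits $\cB_0$. In round $t=1,\dots,3d$, copy each qubit of $\cB_{t-1}$ so that there are four instances of it. Each instance controls the operation ``apply $H\otimes H$ and swap'' on a new two-qubit slot. Let $\cB_t$ consist of these instances and the qubits of these slots. A round has constant depth, and $|\cB_t|=12^twK$.

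A bit produced in round $s$ controls exactly $4^{t-s}$ slots in round $t$. Assign the $X$-measured qubits of the pattern to slots of round $0$. By part (ii) and induction on $t$, each pair of round $t$ can be assigned its own slot of round $t$, controlled by the correct outcome. The assignment depends only on $C$. So a single router, placed before the forest, delivers all measured qubits to their slots. It also puts the outputs on the original data wires.

\emph{Stage 3: the correction.} Let $\Phi_0$ be a single leaf, and let $\Phi_{j+1}=\Phi_j\Phi_j'+\Phi_j''$, with three copies of $\Phi_j$ on disjoint leaves. Any formula of depth at most $j$ is obtained from $\Phi_j$ by putting variables and constants on the leaves. This follows by induction from $f+f'=f\cdot1+f'$ and $ff'=ff'+0$. Provide $2w$ copies of $\Phi_j$, with $j=O(d)$ as in part (iii). Make $K$ copies of each qubit of $\cB_{3d}$. A router sends these, and a supply of constants, to the required leaves. Evaluate the formulas into fresh ancillas by Toffoli and $\CNOT$ gates, and use the results to undo $X^{a_i}Z^{b_i}$ on each output.

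Once a qubit holds an outcome, it is only moved or used as a control. Unassigned slots never control assigned ones. We may therefore expand the final state over the outcome strings of the pattern. By part (iii), each term is $C\ket\psi$ tensored with a vector independent of $\ket\psi$, and so is the sum.

There are four routers, each on $w2^{O(d)}$ wires. Everything else has depth $O(d)$ and size $w2^{O(d)}$.
\end{proof}

\section{Asynchronous application of rotations}

\begin{lemma}[\cite{Vasconcelos}, Theorem 1]\label{synth}
For $0<\eta\le1/4$, every single-qubit unitary is implemented with error $\eta$ by a discrete circuit of depth $O(\log\log(1/\eta))$ with $O(\log(1/\eta))$ gates and ancillas.
\end{lemma}

This lemma is used only for the second claim of Theorem~\ref{six}. For the exact construction we use the stochastic gate of Vidal, Masanes and Cirac \cite{VMC}. Apply a $\CNOT$ from a data qubit to an ancilla in the state $R_z(\phi)\ket+$. If the ancilla then has the value $\mu$, the data qubit has undergone $2^{-1/2}R_z((-1)^\mu\phi)$. We call this an \emph{attempt}, which succeeds if $\mu=0$. To apply $R_z(\theta)$, make attempts with $\phi=\theta,2\theta,4\theta,\dots$ until one succeeds. After $j$ failures and one success, the total angle is $2^j\theta-(2^j-1)\theta=\theta$.

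\begin{proposition}\label{async}
Let $A$ be a circuit of $H$, $\CNOT$ and $R_z$ gates of depth $d$ on $w$ qubits, and put $L=d+\log w$. There is a circuit $V$ of depth $O(L)$ on $O(wL^2)$ qubits, discrete except for one layer of rotations, such that
\[
\Pi V\ket\psi\ket{0\cdots0}=\tfrac12(A\ket\psi)\ket\gamma\quad\text{for all }\ket\psi .
\]
Here $\Pi$ projects one ancilla onto $\ket1$, and $\ket\gamma$ is a fixed unit vector.
\end{proposition}

\begin{proof}
Let $s\le wd$ be the number of gates. Choose $r=O(L)$ with $s4^d(3/4)^r\le1/2$. The gates cut the wires of $A$ into pieces. Give each piece its own qubit, with the input on the first pieces. For each rotation gate, of angle $\theta$, prepare a queue $Q_0,\dots,Q_{r-1}$ with $Q_j$ in the state $R_z(2^j\theta)\ket+$. All queues are prepared with one layer of rotations.

A bit $f_{g,t}$ will record whether gate $g$ has finished by round $t$, and $f_{g,0}=0$. In round $t=1,\dots,r$, do the following for every gate $g$, writing each new bit into a fresh ancilla.
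\begin{enumerate}
\item Compute $c_{g,t}=(1-f_{g,t-1})\prod_{g'}f_{g',t-1}$, where $g'$ runs over the immediate predecessors of $g$, of which there are at most two.
\item If $g$ is an $H$ or a $\CNOT$, apply it to its incoming pieces controlled on $c_{g,t}$, and put $\mu_{g,t}=0$. If $g$ is a rotation then, controlled on $c_{g,t}$, make an attempt on its incoming piece with $Q_0$, and copy $Q_0$ into $\mu_{g,t}$.
\item Compute $c_{g,t}(1-\mu_{g,t})$. Controlled on this bit, swap the incoming pieces of $g$ with its outgoing pieces. Add the bit to $f_{g,t-1}$ to obtain $f_{g,t}$.
\item If $g$ is a rotation then, controlled on $c_{g,t}$, advance its queue by swapping $Q_{j-1}$ with $Q_j$ for $j=1,\dots,r-1$ in turn.
\end{enumerate}

All these operations are discrete. In steps (i)--(iii), each qubit is used on behalf of a bounded number of gates, so they take constant depth. Two gates that share a piece are never active in the same round, so their order within a round is irrelevant. Step (iv) is long, but it can be pipelined. Measure time in units of a suitable constant depth. Run steps (i)--(iii) of round $t$ at time $2t$, and the $j$-th swap of that round at time $2t+j$. Round $t$ then touches $Q_j$ only at times $2t+j$ and $2t+j+1$, and no later round uses $c_{g,t}$. The order of the operations on every qubit is preserved, and the total depth is $O(r)$. The number of qubits is $O(w+sr)=O(wL^2)$.

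Expand the state over the values of the bits $\mu_{g,t}$, which determine all the other recorded bits. In a branch with $N$ attempts, the data undergo $2^{-N/2}$ times an isometry, and the queues are in a state independent of the data. The attempts therefore behave as independent fair coins, whatever the input. In a branch where every gate has finished, the last pieces hold $A\ket\psi$, and all other qubits are in a state independent of $\ket\psi$. Move the last pieces to the input positions.

We bound the probability that some gate has not finished. Imagine that the process runs forever, and let $N_g$ be the number of rounds in which $g$ is active. The $N_g$ are independent. For a rotation $\mathbb P(N_g=k)=2^{-k}$, and otherwise $N_g=1$. In both cases $\mathbb E\,(4/3)^{N_g}\le2$. Gate $g$ finishes in the round given by the largest sum of $N_{g'}$ along a maximal chain of immediate predecessors ending at $g$. There are at most $s2^d$ such chains in all, each with at most $d$ gates. By Markov's inequality, the sum along one chain exceeds $r$ with probability at most $2^d(3/4)^r$. Hence all gates finish within $r$ rounds with some probability $\rho\ge1/2$, which does not depend on the input.

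Finally, use the same layer of rotations to prepare one more qubit in $HR_z(\phi)H\ket0$, where $\sin^2(\phi/2)=1/(4\rho)$. Compute the AND of this qubit and all the $f_{g,r}$ by a tree of depth $O(L)$, and let $\Pi$ project the result onto $\ket1$. The projected state is $A\ket\psi$ tensored with a fixed vector of squared norm $\rho/(4\rho)=1/4$.
\end{proof}

\end{document}
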